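\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\piD}{\pi_{\mathcal{D}}}
\newcommand{\pib}{\bar\pi}
\newcommand{\pp}{p_{\mathrm{p}}}
\newcommand{\pn}{p_{\mathrm{n}}}
\newcommand{\Lab}{\mathrm{Lab}}
\newcommand{\Semi}{\mathrm{Semi}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}

\title{Exact Comparison of Multiple Unlabeled Datasets\\ via Learner Rewriting}
\author{Claude}
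\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary classifier can be trained from $m$ \emph{unlabeled}~(U) sets whose class priors are known.
The existing guarantees are complexity bounds for empirical risk minimization, and they do not tell what a collection of U sets is worth compared with another collection, or with labeled data.
In this paper, we settle this for all learning algorithms and all models at once.
To each collection we attach a $2\times2$ \emph{information matrix}, a function of the class posterior.
If one collection dominates another in this matrix, then every learner for the second can be \emph{rewritten} for the first, with at most twice the excess classification risk or with no larger squared error, on every distribution and at every sample size.
If domination fails, no constant factor suffices.
It follows that $n$ U samples whose priors have variance $V$ can replace order $nV$ labels in every model whose posteriors are bounded away from $0$ and $1$, so that every supervised rate of convergence carries over.
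For deterministic labels, we give a second reduction that pays one logarithmic factor, and we prove that this factor cannot be removed.
The reductions are statistical and need not run in polynomial time.
\end{abstract}

\section{Introduction}
Individual labels are often expensive or confidential, while the fraction of positives in a population is public.
In \emph{U$^m$ classification}, the learner receives $m$ unlabeled (U) sets, each drawn from a mixture of the same two class-conditional densities, and the mixing proportions $\pi_1,\ldots,\pi_m$ are its only supervision.

Two kinds of methods are known to be consistent.
\emph{Risk rewriting} expresses the risk of a fixed classifier as an expectation over the U sets \citep{menon15,lu19,scott20}.
\emph{Surrogate set classification}~(SSC) predicts the set from which a sample came, and links this prediction to the class posterior by a linear-fractional map \citep{lu21}.
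\citet{lu21} asked for a method that is efficient, leaves the model and the optimizer free, and has theoretical guarantees.
Their algorithm is indeed flexible, but the available guarantees are much narrower.
First, they concern the exact minimizer of an empirical risk over a class of small Rademacher complexity.
They say nothing about a learner that succeeds for another reason, such as a nearest-neighbor rule or an overparameterized network.
Second, they are upper bounds, so they cannot show that one collection of U sets is better than another.
For instance, the bound for SSC grows with $m$ and depends on the priors only through their average.

This leaves a basic question open: \emph{when can one collection of U sets do whatever another collection, or a labeled sample, can do?}
Mixing and subsampling do not answer it, since they never produce a set purer than the given ones.
The issue is whether quantity can replace purity for an arbitrary learner, and at what rate.

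We give an exact answer by \emph{learner rewriting}.
Instead of the risk of a fixed classifier, we rewrite the prediction of the whole learning algorithm at a test point.
This prediction is an arbitrary function of all the training samples.
We show that it can be rewritten one sample at a time, without changing its mean and without increasing its variance, as soon as an explicit matrix inequality holds.
The contributions are the following.
\begin{itemize}
\item We characterize when a collection of U sets can replace another for every learner.
The matrix inequality implies a transfer that loses a factor of at most $2$ in excess risk, with no additive term (Theorem~\ref{thm:rewrite}).
Without it, the loss is unbounded (Theorem~\ref{thm:converse}).
For collections with the same pooled prior, the exchange rate is a ratio of Fisher informations of the SSC task.
\item We show that the factor $2$ tends to $1$ when the two matrices are close (Theorem~\ref{thm:one}).
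In particular, $m$ sets with nearly equal priors are asymptotically equivalent to two sets with the same mean and variance of the priors, uniformly over all models.
\item We compare U sets with labels.
Let $V$ be the variance of the priors.
To match a learner that uses $k$ labels, order $k/V$ U samples suffice if the posterior is bounded away from $0$ and $1$ (Corollary~\ref{cor:labels}).
If labels are deterministic and the target error is $\delta$, order $(k/V)\log(1/\delta)$ suffice (Theorem~\ref{thm:det}), and the logarithm is necessary (Theorem~\ref{thm:log}).
\end{itemize}
No smoothness, dimension or complexity assumption is made anywhere.

\section{Problem Setup and Related Work}
This section fixes the notation, describes the sampling schemes to be compared, and discusses earlier work.

\subsection{Problems and Learners}
Let $(\cX,\mu)$ be a $\sigma$-finite measure space, and fix the class prior $\piD\in(0,1)$ of the test distribution.
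A \emph{problem} $\cD$ is a pair of class-conditional densities $(\pp,\pn)$ with respect to $\mu$.
Its test density and class posterior are
\[
p=\piD\pp+(1-\piD)\pn,\qquad \eta=\piD\pp/p .
\]
A \emph{model} is any set of problems.
Throughout, $I=[a,b]\subseteq[0,1]$ is an interval with $1/2$ and $\piD$ in its interior, and $\cP_I$ is the set of all problems with $\eta\in I$ almost surely.
The choice $I=[0,1]$ imposes no restriction.

A \emph{learner} is a measurable function $A(S,x)\in[0,1]$ of the training data $S$ and the test point $x$.
We read it as the probability of predicting $+1$, averaged over any internal randomness, or as an estimate of $\eta(x)$.
Accordingly, its \emph{excess risk} over the Bayes classifier and its \emph{squared error} are
\begin{align}
\cE(A;\cD)&=\E_S\int |2\eta(x)-1|\,\big|A(S,x)-\one\{\eta(x)>1/2\}\big|\,p(x)\,d\mu(x),\label{eq:excess}\\
\cQ(A;\cD)&=\E_S\int \big(A(S,x)-\eta(x)\big)^2p(x)\,d\mu(x).\notag
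\end{align}

\subsection{Collections of U Sets}
A \emph{design} $\nu=\{(n_j,\pi_j)\}_{j=1}^m$ lists set sizes $n_j>0$ and class priors $\pi_j\in[0,1]$.
The $j$-th U set is drawn from the density
\begin{equation}
\pi_j\pp+(1-\pi_j)\pn=w_j(\eta)\,p,\qquad
w_j(\eta)=\langle u_j,(\eta,1-\eta)\rangle,\qquad
u_j=\Big(\frac{\pi_j}{\piD},\frac{1-\pi_j}{1-\piD}\Big).
\label{eq:w}
\end{equation}
Note that $w_j$ is affine, and positive on $(0,1)$.
We write
\[
n=\sum_j n_j,\qquad \rho_j=\frac{n_j}{n},\qquad \pib=\sum_j\rho_j\pi_j,\qquad V=\sum_j\rho_j(\pi_j-\pib)^2,
\]
and call $\pib$ the \emph{pooled prior}.
Primed symbols refer to a second design $\nu'$, and $s\nu$ is $\nu$ with all sizes multiplied by $s$.

As in the analysis of \citet{lu21}, the data $S$ are i.i.d.\ pairs $(x,j)$, where the set index $j$ has probability $\rho_j$ and $x$ has density \eqref{eq:w}.
We let the number of pairs be Poisson with mean $n$, which allows exact statements.
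This number differs from $n$ by more than $\epsilon n$ with probability at most $2e^{-\epsilon^2n/3}$ for $\epsilon\in(0,1)$.
Hence the transfer results hold for fixed sample sizes too, up to factors $1\pm\epsilon$ in the sizes and additive terms of this order.

The minimax excess risk of a model is $\cE^\star(\nu;\cP)=\inf_A\sup_{\cD\in\cP}\cE(A;\cD)$, where $A$ ranges over the learners for $\nu$.
We define $\cQ^\star(\nu;\cP)$ in the same way.

Labeled data, positive-unlabeled data and labels with class-conditional noise all consist of U sets.
In particular, for $\pib\in(0,1)$,
\[
\Lab(k)=\{(k\pib,1),(k(1-\pib),0)\},\qquad \Semi(k,n)=\Lab(k)\cup\{(n-k,\pib)\}
\]
describe $k$ labeled samples, and $n$ samples of which $k$ are labeled. Sets of size zero are omitted.
If $\pib\ne\piD$, thinning $\Lab(k)$ gives labeled data with prior $\piD$, at the cost of a constant factor in $k$.

\begin{table}[t]
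\centering\small
\caption{Guarantees for learning from weakly supervised data. Here $k$ is the number of labels used by the given learner.}
\label{tab:compare}
\vspace{1ex}
\begin{tabular}{lll}
\toprule
Approach & Applies to & Guarantee\\
\midrule
Risk rewriting \citep{lu19} & risk minimizers & Rademacher bound\\
SSC \citep{lu21} & risk minimizers & Rademacher bound on the surrogate risk\\
Enumeration \citep{hopkins22} & any learner & additive loss polynomial in $k/n$\\
\midrule
Theorems~\ref{thm:rewrite} and~\ref{thm:converse} & any learner & factor $2$, no additive loss, exact condition\\
Theorem~\ref{thm:det} (deterministic labels) & any learner & additive loss exponentially small in $nV/k$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
Table~\ref{tab:compare} summarizes the closest guarantees.

\paragraph{Learning from U sets}
Unbiased losses for noisy labels were studied by \citet{natarajan13}.
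\citet{menon15} and \citet{lu19} treated two U sets, \citet{scott20} and \citet{lu21} treated $m$ sets, and \citet{tang22} treated several classes; see \citet{wang26} for a recent survey of weak supervision.
\citet{niu16} compared positive-unlabeled with supervised learning by comparing upper bounds.
\citet{vanrooyen18} proved upper and lower bounds for general corruptions in order to compare them, again with upper bounds for empirical risk minimization.

\paragraph{Reductions for arbitrary learners}
\citet{benedek91} and \citet{hopkins22} run a given learner on all $2^k$ labelings of an unlabeled sample.
Selecting among the outputs with $n$ noisy samples leaves an additive error of order at least $k/n$ in the resulting bounds.
Reaching error $\delta$ in this way thus costs a factor of at least $1/\delta$ in sample size, which destroys the rate.
Theorem~\ref{thm:det} builds on their idea, and reduces the factor to $\log(1/\delta)$.

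\paragraph{Comparison of experiments and channels}
The order of \citet{blackwell53} asks that one experiment simulate another; see \citet{torgersen91}, and \citet{mu21} for large samples from a fixed two-point model.
Our condition is instead a version of the weaker \emph{less noisy} order of \citet{korner77}.
\citet{makur18} characterized that order by $\chi^2$-divergences and by matrix inequalities.
It is known to tensorize \citep{sutter14,polyanskiy17}, and comparisons with erasure channels have been used to bound mutual information \citep{polyanskiy17} and bit error rates \citep{roozbehani19}.
The sample-by-sample replacement in our proof is that tensorization argument in dual form.
What we add is a transfer of learners that holds simultaneously for all problems, the proof that the order is necessary for any constant-factor transfer of excess risk, the removal of the factor $2$, and the case of deterministic labels, which the order does not cover.

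\section{U$^m$ Classification via Learner Rewriting}
We now define an order on designs, and show that it decides whether learners can be transferred.
Proofs are deferred to Appendix~\ref{sec:proofs}.

\subsection{The Information Order}
The \emph{information matrix} of a design is
\[
J_\nu(\eta)=\sum_{j=1}^m \frac{n_j\,u_ju_j^\top}{w_j(\eta)}\in\R^{2\times2},\qquad 0<\eta<1 .
\]
We write $\nu\succeq_I\nu'$ if $J_\nu(\eta)-J_{\nu'}(\eta)$ is positive semidefinite for every $\eta\in(a,b)$.
This condition does not involve $\cX$ or the class-conditional densities.

The order is closely tied to SSC.
\citet[Theorem~1]{lu21} showed that the posterior of the set index is the linear-fractional function $T_j(\eta)=\rho_jw_j(\eta)/\sum_i\rho_iw_i(\eta)$.
With a dot for the derivative in $\eta$, let
\[
F_\nu(\eta)=\sum_{j=1}^m \dot T_j(\eta)^2/T_j(\eta)
\]
be the Fisher information that one set index carries about $\eta$.

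\begin{lemma}\label{lem:ssc}
If $\nu$ and $\nu'$ have the same pooled prior, then $\nu\succeq_I\nu'$ if and only if $n\ge n'$ and $nF_\nu(\eta)\ge n'F_{\nu'}(\eta)$ for all $\eta\in(a,b)$.
\end{lemma}

Fisher information usually describes regular parametric models in the limit of large samples.
We will see that here it governs all models at all sample sizes.

\subsection{Rewriting a Learner}
We start with a single sample.
The next lemma replaces weights on the sets of $\nu'$ by weights on the sets of $\nu$.
It is essential that the new weights do not depend on the unknown $\eta$.

\begin{lemma}\label{lem:single}
Let $\nu\succeq_I\nu'$.
There is a Borel map $\Psi:\R^{m'}\to\R^m$, bounded on bounded sets, such that for all $g\in\R^{m'}$ and all $\eta\in I$,
\[
\sum_j n_jw_j(\eta)\Psi_j(g)=\sum_i n_i'w_i'(\eta)g_i,\qquad
\sum_j n_jw_j(\eta)\Psi_j(g)^2\le\sum_i n_i'w_i'(\eta)g_i^2 .
\]
\end{lemma}

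Since the second moment does not grow at all, the lemma can be applied to each training sample in turn without any loss accumulating.

\begin{theorem}[Learner rewriting]\label{thm:rewrite}
Let $\nu\succeq_I\nu'$, let $A$ be any learner for $\nu'$, and let $L\ge1$ be an integer.
There is a measurable real function $G(S,x)$ of data $S$ from $L\nu$ such that, for all $\cD\in\cP_I$ and all $x$,
\begin{equation}
\E\, G(S,x)=\E\, A(S',x),\qquad \Var G(S,x)\le \frac1L\Var A(S',x),
\label{eq:rewrite}
\end{equation}
where $S'$ denotes data from $\nu'$.
Consequently, there are learners $B_1$ and $B_2$ for $L\nu$ such that, for all $\cD\in\cP_I$,
\[
\cQ(B_1;\cD)\le\cQ(A;\cD),\qquad
\cE(B_2;\cD)\le\Big(1+\frac1{2L-1}\Big)\,\cE(A;\cD).
\]
\end{theorem}

Taking $L=1$ gives $\cQ^\star(\nu;\cP)\le\cQ^\star(\nu';\cP)$ and $\cE^\star(\nu;\cP)\le2\,\cE^\star(\nu';\cP)$ for every model $\cP\subseteq\cP_I$.
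The theorem says more than this, because $B_1$ and $B_2$ do not depend on the model.
If $A$ adapts to unknown smoothness, or converges exponentially fast on some problems, then so do they.

\subsection{Necessity of the Order}
If the order is violated at a single value of $\eta$, by however little, then no constant can take the place of $2$.

\begin{theorem}[Converse]\label{thm:converse}
Suppose that $\nu\succeq_I\nu'$ fails.
For every $C>0$ and all sufficiently large $s$, there is a model $\cP\subseteq\cP_I$, consisting of two problems on a five-point space, such that
\[
\cE^\star(s\nu;\cP)>C\,\cE^\star(s\nu';\cP),\qquad \cQ^\star(s\nu;\cP)>C\,\cQ^\star(s\nu';\cP).
\]
\end{theorem}

Together with Lemma~\ref{lem:ssc}, the two theorems determine the exchange rate between designs with the same pooled prior and $V>0$.
To replace $\nu'$ for all learners, the number of samples in the proportions of $\nu$ that is needed per sample of $\nu'$ is exactly
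\[
\max\Big\{1,\ \sup_{a<\eta<b}F_{\nu'}(\eta)/F_\nu(\eta)\Big\}.
\]

\subsection{Removing the Factor Two}
When two designs nearly dominate each other, their classification risks agree up to a factor close to one.

\begin{theorem}[Equivalence]\label{thm:one}
For every $\gamma\in(0,1)$ there is $\kappa>0$, depending only on $\gamma$, with the following property.
If $(1+\kappa)\nu\succeq_I\nu'$ and $(1+\kappa)\nu'\succeq_I\nu$, then for every learner $A$ for $\nu'$ there is a learner $B$ for $(1+\gamma)\nu$ such that
\[
\cE(B;\cD)\le(1+\gamma)\,\cE(A;\cD)\qquad\text{for all }\cD\in\cP_I .
\]
The hypothesis holds with $I=[0,1]$ if the two designs have the same $n$, $\pib\in(0,1)$ and $V$, and all their priors lie within $\frac{\kappa}{2+\kappa}\pib(1-\pib)$ of $\pib$.
\end{theorem}

Thus, as the priors approach each other, neither the number of sets nor the shape of the distribution of the priors matters.
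In this sense, any such design is as good as two sets of equal size with priors $\pib\pm\sqrt V$, and no better.

\section{Comparison with Labeled Data}
We now ask how many labels a design is worth.
In this section $V>0$, and hence $\pib\in(0,1)$.

\subsection{Random Labels}
Let $\tau=\tau(\eta)$ be the class posterior in the pooled data, that is,
$\frac{\tau}{1-\tau}=\frac{\pib(1-\piD)}{(1-\pib)\piD}\cdot\frac{\eta}{1-\eta}$.
Define
\begin{equation}
r(\eta)=\frac{\tau(1-\tau)}{\pib(1-\pib)}\sum_{j=1}^m
\frac{\rho_j(\pi_j-\pib)^2}{\pi_j\tau(1-\pib)+(1-\pi_j)(1-\tau)\pib},
\label{eq:r}
\end{equation}
and let $r_-$ and $r_+$ be its infimum and supremum over $(a,b)$.

\begin{corollary}\label{cor:labels}
We have $r_+\le1$, and every model $\cP\subseteq\cP_I$ satisfies
\[
\tfrac12\,\cE^\star(\Semi(nr_+,n);\cP)\ \le\ \cE^\star(\nu;\cP)\ \le\ 2\,\cE^\star(\Semi(nr_-,n);\cP).
\]
The same holds for $\cQ^\star$ without the factors $\frac12$ and $2$.
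With a smaller $r_+$ or a larger $r_-$, the corresponding inequality fails for some $n$ and $\cP$, whatever constant factor is allowed.
Moreover, $r(\eta)$ lies between $\frac{V\tau}{\pib^2(1-\pib)}$ and $\frac{V(1-\tau)}{\pib(1-\pib)^2}$.
\end{corollary}

For example, if $\pib=\piD=1/2$ and $I=[a,1-a]$, then $8aV\le r_-\le r_+\le8(1-a)V$.
So U$^m$ classification is semi-supervised learning with order $nV$ labels, whatever the model is.

Many models allow $\eta$ to reach $0$ and $1$ but are stable under label noise, and they are covered as well.
For $\piD=1/2$, let $\cP^\flat$ be obtained from $\cP$ by flipping each label with probability $1/4$.
This keeps $p$ and replaces $\eta$ by $\frac14+\frac\eta2$.

\begin{corollary}\label{cor:flat}
Let $\pib=\piD=1/2$. Every model $\cP$ satisfies
\[
\tfrac12\,\cE^\star\big(\Semi(\min\{8nV,n\},n);\cP\big)\ \le\ \cE^\star(\nu;\cP)\ \le\ 4\,\cE^\star\big(\Lab(4nV);\cP^\flat\big).
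\]
\end{corollary}

As an illustration, \citet{audibert07} obtained the supervised rate $k^{-\beta(1+\alpha)/(2\beta+d)}$ for $\beta$-H\"older posteriors on $\R^d$ with margin exponent $\alpha$, under their strong density assumption.
Flipping labels preserves the density and both exponents.
Balanced problems of this kind are therefore learned from any design with $\pib=1/2$ at the rate $(nV)^{-\beta(1+\alpha)/(2\beta+d)}$, with no logarithm and no dependence on $m$.

\subsection{Deterministic Labels}
If no set is pure and $I=[0,1]$, then $r_-=0$.
By Theorem~\ref{thm:converse}, no fixed number of U samples can then replace a label for all problems.
The most important case left out is $\eta\in\{0,1\}$, where the label is a function of $x$ and $\cE$ is the classification error.
This case includes learning with random classification noise \citep{angluin88}.

Algorithm~\ref{alg} handles it by a different reduction.
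In each round, the current classifier labels a fresh U sample.
These labels are then edited, at a price $\beta$ per edit, so that the supervised learner trained on them scores well on the U sets.
A better classifier needs fewer edits, so that fewer labelings compete in the next round.
The score uses the weights
\begin{equation}
\xi_j=\big(\piD(1-\pib)+(1-\piD)\pib\big)(\pi_j-\pib)+(2\piD-1)V,
\label{eq:xi}
\end{equation}
and the same scoring sample serves in all rounds.
Let $\pi_0=\min\{\piD,1-\piD\}$.

\begin{algorithm}[t]
\caption{Running a supervised learner on U sets}
\label{alg}
\textbf{Input:} a learner $A$ for $\Lab(k)$, data from $\nu$, and $\gamma\in(0,1]$
\begin{algorithmic}[1]
\STATE Set $\theta=\gamma\pi_0/4$, $\beta=\gamma^2\pi_0^2nV/(64k)$, $t=\lfloor n/(2k)\rfloor$ and $h_0\equiv+1$.
\STATE By random thinning, form independent samples $S_0$ of mean size $n/2$ and $S_1,\ldots,S_t$ of mean size $k$. Erase the set indices in $S_1,\ldots,S_t$.
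\STATE For a classifier $h$, let $Z(h)=\sum_{(x,j)\in S_0}\xi_j\one\{h(x)=-1\}$.
\FOR{$i=1,\ldots,t$}
\STATE Draw $U_i$ uniformly from $[0,1]$. For each labeling $y$ of $S_i$, let $h^y$ predict $+1$ at $x$ if and only if $A((S_i,y),x)>U_i$.
\STATE Let $y_i$ minimize $\theta Z(h^y)+\beta\, d_{\mathrm H}(y,h_{i-1}(S_i))$, where $d_{\mathrm H}$ is the Hamming distance. Set $h_i=h^{y_i}$.
\ENDFOR
\end{algorithmic}
\textbf{Output:} $h_t$
\end{algorithm}

\begin{theorem}[Deterministic labels]\label{thm:det}
Let $A$ be any learner for $\Lab(k)$, let $\gamma\in(0,1]$, and suppose that $\gamma^2\pi_0^2nV\ge64k$.
For every problem $\cD$ with $\eta\in\{0,1\}$, the learner $B$ of Algorithm~\ref{alg} satisfies
\[
\cE(B;\cD)\le(1+\gamma)\,\cE(A;\cD)+\exp\Big(-\frac{\gamma^2\pi_0^2}{64}\cdot\frac{nV}{k}\Big).
\]
\end{theorem}

So whenever $k$ labels give error $\delta$, order $(k/V)\log(1/\delta)$ U samples give error $3\delta$.
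This holds for each concept class and each distribution separately, and not only in the worst case over distributions.
The logarithm is unavoidable.

\begin{theorem}[The logarithm is necessary]\label{thm:log}
Let $\piD=\pib=1/2$, let $C\ge1$, and let $M\ge16$ be an integer.
Put $k=M\ln(4C)$ and $\delta=1/(4CM)$.
There is a model $\cP$ with deterministic labels such that $\cE^\star(\Lab(k);\cP)\le\delta$, whereas $\cE^\star(\nu;\cP)\ge2C\delta$ for every design with priors in $[\frac14,\frac34]$ and
\[
nV\le \frac{k\ln M}{64\ln(4C)} .
\]
\end{theorem}

\section{Conclusions}
We determined when one collection of U sets can replace another for every learning algorithm: this is possible, up to a constant factor in the excess risk, exactly when its information matrix is larger.
The transition function introduced for SSC thereby measures the statistical value of the data themselves.
One label costs order $1/V$ U samples when labels are random, and order $\log(1/\delta)/V$ in the worst case when they are deterministic.

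Both reductions may call the given learner exponentially many times.
For Theorem~\ref{thm:det}, a polynomial-time version is unlikely to exist, since it would turn Gaussian elimination into an efficient algorithm for noisy parities.
It remains open which learners can be rewritten efficiently, whether $2$ is the best constant in Theorem~\ref{thm:rewrite}, and what replaces it when there are more than two classes.

\begin{thebibliography}{99}\small
\bibitem[Angluin and Laird(1988)]{angluin88} D.~Angluin and P.~Laird. Learning from noisy examples. \emph{Machine Learning}, 2, 1988.
\bibitem[Audibert and Tsybakov(2007)]{audibert07} J.-Y. Audibert and A.~B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 35, 2007.
\bibitem[Barron and Cover(1991)]{barron91} A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37, 1991.
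\bibitem[Benedek and Itai(1991)]{benedek91} G.~M. Benedek and A.~Itai. Learnability with respect to fixed distributions. \emph{Theoretical Computer Science}, 86, 1991.
\bibitem[Blackwell(1953)]{blackwell53} D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24, 1953.
\bibitem[Hopkins et~al.(2022)]{hopkins22} M.~Hopkins, D.~M. Kane, S.~Lovett, and G.~Mahajan. Realizable learning is all you need. In \emph{COLT}, 2022.
\bibitem[K\"orner and Marton(1977)]{korner77} J.~K\"orner and K.~Marton. Comparison of two noisy channels. In \emph{Topics in Information Theory}. North-Holland, 1977.
\bibitem[Lu et~al.(2019)]{lu19} N.~Lu, G.~Niu, A.~K. Menon, and M.~Sugiyama. On the minimal supervision for training any binary classifier from only unlabeled data. In \emph{ICLR}, 2019.
\bibitem[Lu et~al.(2021)]{lu21} N.~Lu, S.~Lei, G.~Niu, I.~Sato, and M.~Sugiyama. Binary classification from multiple unlabeled datasets via surrogate set classification. In \emph{ICML}, 2021. arXiv:2102.00678.
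\bibitem[Makur and Polyanskiy(2018)]{makur18} A.~Makur and Y.~Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. \emph{IEEE Transactions on Information Theory}, 64, 2018.
\bibitem[Menon et~al.(2015)]{menon15} A.~K. Menon, B.~van Rooyen, C.~S. Ong, and R.~C. Williamson. Learning from corrupted binary labels via class-probability estimation. In \emph{ICML}, 2015.
\bibitem[Mu et~al.(2021)]{mu21} X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz. From Blackwell dominance in large samples to R\'enyi divergences and back again. \emph{Econometrica}, 89, 2021.
\bibitem[Natarajan et~al.(2013)]{natarajan13} N.~Natarajan, I.~S. Dhillon, P.~Ravikumar, and A.~Tewari. Learning with noisy labels. In \emph{NeurIPS}, 2013.
\bibitem[Niu et~al.(2016)]{niu16} G.~Niu, M.~C. du~Plessis, T.~Sakai, Y.~Ma, and M.~Sugiyama. Theoretical comparisons of positive-unlabeled learning against positive-negative learning. In \emph{NeurIPS}, 2016.
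\bibitem[Polyanskiy and Wu(2017)]{polyanskiy17} Y.~Polyanskiy and Y.~Wu. Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}. Springer, 2017.
\bibitem[Roozbehani and Polyanskiy(2019)]{roozbehani19} H.~Roozbehani and Y.~Polyanskiy. Low density majority codes and the problem of graceful degradation. arXiv preprint, 2019.
\bibitem[Scarf(1958)]{scarf58} H.~Scarf. A min-max solution of an inventory problem. In \emph{Studies in the Mathematical Theory of Inventory and Production}. Stanford University Press, 1958.
\bibitem[Scott and Zhang(2020)]{scott20} C.~Scott and J.~Zhang. Learning from label proportions: A mutual contamination framework. In \emph{NeurIPS}, 2020.
\bibitem[Sutter and Renes(2014)]{sutter14} D.~Sutter and J.~M. Renes. Universal polar codes for more capable and less noisy channels and sources. In \emph{ISIT}, 2014.
\bibitem[Tang et~al.(2022)]{tang22} Y.~Tang, N.~Lu, T.~Zhang, and M.~Sugiyama. Multi-class classification from multiple unlabeled datasets with partial risk regularization. arXiv:2207.01555, 2022.
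\bibitem[Torgersen(1991)]{torgersen91} E.~Torgersen. \emph{Comparison of Statistical Experiments}. Cambridge University Press, 1991.
\bibitem[van Rooyen and Williamson(2018)]{vanrooyen18} B.~van Rooyen and R.~C. Williamson. A theory of learning with corrupted labels. \emph{Journal of Machine Learning Research}, 18, 2018.
\bibitem[Wang et~al.(2026)]{wang26} W.~Wang, G.~Niu, and M.~Sugiyama. Recent advances in weakly supervised learning: New supervision paradigms, assumption relaxations, and practical solutions. arXiv:2608.06896, 2026.
\end{thebibliography}

\clearpage
\begin{center}\LARGE Supplementary Material\end{center}
\appendix

\section{Proofs}\label{sec:proofs}
The results are proved in the order in which they were stated.

\subsection{Proof of Lemma~\ref{lem:ssc}}
Let $W=\sum_j\rho_jw_j$. This function depends on the design only through $\pib$, and $\rho_jw_j=WT_j$.
Fix $\eta\in(a,b)$ and write $v\in\R^2$ as $v=c_1(\eta,1-\eta)+c_2(1,-1)$.
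Then $\langle u_j,v\rangle=c_1w_j+c_2\dot w_j$.
Using $\sum_jT_j=1$ and $\sum_j\dot T_j=0$, we get
\[
v^\top J_\nu v=n\sum_j\frac{\big((c_1W+c_2\dot W)T_j+c_2W\dot T_j\big)^2}{WT_j}
=n\,\frac{(c_1W+c_2\dot W)^2}{W}+nF_\nu\,Wc_2^2 .
\]
The pair $(c_1W+c_2\dot W,c_2)$ ranges over all of $\R^2$, and it is the same for both designs.
The claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:single}}
Fix $g$, and put $z=\sum_in_i'g_iu_i'$ and $q(\eta)=\sum_in_i'w_i'(\eta)g_i^2$. Let
\[
\mathcal{A}=\Big\{f\in\R^m:\sum_jn_jf_ju_j=z\Big\},\qquad
\phi(f,\eta)=\sum_jn_jw_j(\eta)f_j^2-q(\eta).
\]
Every $f\in\mathcal{A}$ satisfies the required equality for all $\eta$.
Since $\phi$ is affine in $\eta$, it remains to find $f\in\mathcal{A}$ with $\max\{\phi(f,a),\phi(f,b)\}\le0$.

First fix one $\eta\in(a,b)$.
By the Cauchy--Schwarz inequality and the order, for all $v\in\R^2$,
\begin{equation}
\langle z,v\rangle^2\le q(\eta)\,v^\top J_{\nu'}(\eta)v\le q(\eta)\,v^\top J_\nu(\eta)v .
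\label{eq:cs}
\end{equation}
So $z$ is orthogonal to the kernel of $J_\nu(\eta)$, and $z=J_\nu(\eta)v_0$ for some $v_0$.
The vector with entries $f_j=\langle u_j,v_0\rangle/w_j(\eta)$ lies in $\mathcal{A}$, and
$\sum_jn_jw_j(\eta)f_j^2=v_0^\top J_\nu(\eta)v_0=\langle z,v_0\rangle$.
By \eqref{eq:cs} with $v=v_0$, this number is at most $q(\eta)$. Hence
\begin{equation}
\text{for each }\eta\in(a,b)\text{ there is }f\in\mathcal{A}\text{ with }\phi(f,\eta)\le0 .
\label{eq:each}
\end{equation}

Next we remove the dependence on $\eta$. Let $\eta_1=(a+b)/2$.
The function $\max\{\phi(\cdot,a),\phi(\cdot,b)\}$ is at least $\phi(\cdot,\eta_1)$, so it is coercive and attains its minimum $\epsilon$ on $\mathcal{A}$.
Suppose that $\epsilon>0$.
Both functions are convex, so by the separation theorem in $\R^2$ some convex combination of them is at least $\epsilon$ on all of $\mathcal{A}$.
This combination is $\phi(\cdot,\eta_0)$ for some $\eta_0\in[a,b]$.
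For small $t>0$ and all $f\in\mathcal{A}$,
\[
\phi\big(f,(1-t)\eta_0+t\eta_1\big)\ge(1-t)\epsilon-t\,q(\eta_1)>0,
\]
which contradicts \eqref{eq:each}. Therefore $\epsilon\le0$.

The solutions $f$ thus form a nonempty closed convex set. Let $\Psi(g)$ be its unique element of least norm.
The set of pairs $(g,f)$ with $f$ a solution for $g$ is closed, so the least norm is lower semicontinuous in $g$.
Hence $\Psi$ has a Borel graph, and is Borel.
Finally, $\phi(\Psi(g),\eta_1)\le0$ bounds $\|\Psi(g)\|$ by a constant times $\|g\|$. \qed

\subsection{Proof of Theorem~\ref{thm:rewrite}}
\paragraph{One sample}
At $\eta=\piD$ and $v=(\piD,1-\piD)$ we have $w_j(\eta)=\langle u_j,v\rangle=1$, and so $v^\top J_\nu v=n$.
The order therefore gives $n\ge n'$.
Define a \emph{slot} $e$ to be a pair $(x,i)$ from $\nu'$ with probability $n'/n$, and a blank $\varnothing$ otherwise.
For a bounded measurable function $g$ of a slot, define a bounded measurable function of a pair from $\nu$ by
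\[
(\mathcal{R}g)(x,j)=g(\varnothing)+\Psi_j\Big(\big(g(x,i)-g(\varnothing)\big)_{i\le m'}\Big).
\]
The operator $\mathcal{R}$ does not depend on the problem.
Let $\cD\in\cP_I$.
A pair from $\nu$ has density $n_jw_j(\eta(x))p(x)/n$, and a slot has density $n_i'w_i'(\eta(x))p(x)/n$ off the blank.
Integrating Lemma~\ref{lem:single} against $p/n$ yields
\[
\E[\mathcal{R}g-g(\varnothing)]=\E[g(e)-g(\varnothing)],\qquad
\E\big[(\mathcal{R}g-g(\varnothing))^2\big]\le\E\big[(g(e)-g(\varnothing))^2\big].
\]
Expanding the squares, we obtain
\begin{equation}
\E[\mathcal{R}g]=\E[g(e)],\qquad \E[(\mathcal{R}g)^2]\le\E[g(e)^2].
\label{eq:slot}
\end{equation}

\paragraph{All samples}
Let $N$ be Poisson with mean $n$.
Deleting the blanks from $N$ independent slots gives data $S'$ from $\nu'$.
Fix $N$ and the test point, and regard $A$ as a function $G_0$ of the $N$ slots.
For $l=1,\ldots,N$, let $G_l$ be obtained by applying $\mathcal{R}$ to the $l$-th argument of $G_{l-1}$, with all other arguments held fixed.
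Thus $G_l$ is a bounded function of $l$ pairs from $\nu$ and $N-l$ slots, and it is jointly measurable in these and the test point.

The arguments are independent.
Applying \eqref{eq:slot} conditionally on all but the $l$-th, we get $\E G_l=\E G_{l-1}$ and $\E G_l^2\le\E G_{l-1}^2$.
Let $G=G_N$ on data of length $N$, and average over $N$.
This proves \eqref{eq:rewrite} for $L=1$.
For general $L$, split the data from $L\nu$ uniformly at random into $L$ parts, which are independent data from $\nu$.
Average the $L$ values of $G$, and then average over the split. The last step cannot increase the variance.

\paragraph{The two learners}
Let $\clip$ denote the projection onto $[0,1]$, and put $B_1=\clip(G)$.
By \eqref{eq:rewrite}, $G$ has the same bias for $\eta(x)$ as $A$ and no larger variance.
Clipping can only reduce the distance to $\eta(x)$, so $\cQ(B_1;\cD)\le\cQ(A;\cD)$.

Put $c=1/(4L)$ and $B_2=\clip\big((G-c)/(1-2c)\big)$.
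Fix $\cD$ and $x$, and let $\alpha=\E A(S',x)$.
Since $A\in[0,1]$, we have $\Var G\le4c\,\alpha(1-\alpha)$.
As in \citet{scarf58},
\[
\E(G-c)_+=\frac{\alpha-c+\E|G-c|}{2}\le\frac{\alpha-c+\sqrt{(\alpha-c)^2+4c\alpha}}{2}=\alpha .
\]
Hence $\E B_2\le\alpha/(1-2c)$.
Since $1-B_2=\clip\big((1-G-c)/(1-2c)\big)$, the same argument gives $\E[1-B_2]\le(1-\alpha)/(1-2c)$.
So each of the two predictions is at most $1/(1-2c)=1+1/(2L-1)$ times as likely under $B_2$ as under $A$.
Substituting in \eqref{eq:excess} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}
By continuity, there are $\eta_0\in(a,b)\setminus\{1/2\}$ and $v\in\R^2$ with $v^\top J_\nu(\eta_0)v<v^\top J_{\nu'}(\eta_0)v$.
Choose $c>0$ with $\frac12\pm c\in I$.
Choose $\omega>0$ so small that $(\piD,1-\piD)-2\omega(\eta_0,1-\eta_0)$ is a positive multiple of $(\eta,1-\eta)$ for some $\eta\in(a,b)$.
Let $h>0$ be fixed for now.

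We define problems $\cD_+$ and $\cD_-$ on $\{x_1,\ldots,x_5\}$ by listing the probabilities of $(x,+1)$ and $(x,-1)$ under $\cD_\pm$:
\begin{align*}
x_1&:\ \omega(\eta_0,1-\eta_0)\pm hv/\sqrt s, & x_3&:\ s^{-2}(\tfrac12\pm c,\tfrac12\mp c),\\
x_2&:\ \omega(\eta_0,1-\eta_0)\mp hv/\sqrt s, & x_4&:\ s^{-2}(\tfrac12\mp c,\tfrac12\pm c).
\end{align*}
The point $x_5$ receives the remainder of $(\piD,1-\piD)$, which does not depend on the sign.
For large $s$, both problems belong to $\cP_I$, their test densities satisfy $\frac12\le p_+/p_-\le2$, and their Bayes classifiers differ exactly at $x_3$ and $x_4$.
Let $\cP=\{\cD_+,\cD_-\}$.

\paragraph{Reduction to testing}
For either loss, let $\ell_\pm(f)$ be the loss of a fixed function $f:\cX\to[0,1]$ under $\cD_\pm$.
Let $f_\pm$ be the Bayes classifier or the posterior of $\cD_\pm$, so that $\ell_\pm(f_\pm)=0$.
Put $d=4cs^{-2}$ for the excess risk, and $d=\sum_x(\eta_+-\eta_-)^2\min\{p_+,p_-\}>0$ for the squared error.
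In both cases,
\[
\ell_+(f)+\ell_-(f)\ge d/2\ \text{ for all }f,\qquad \ell_\mp(f_\pm)\le2d .
\]
For a given design, let $\mathrm{err}$ be the least sum of the two error probabilities in testing $\cD_+$ against $\cD_-$.
It equals the total mass of the minimum of the two laws of the data.
The first inequality shows that the minimax loss is at least $d\cdot\mathrm{err}/4$.
Running the optimal test and returning $f_+$ or $f_-$ shows that it is at most $2d\cdot\mathrm{err}$.
It therefore suffices to make $\mathrm{err}(s\nu)>8C\,\mathrm{err}(s\nu')$.

\paragraph{The testing error}
The points $x_3$ and $x_4$ occur in the data with probability $O(1/s)$, and the counts at $x_5$ carry no information.
Under $\cD_\pm$ and $s\nu$, the counts $N_{1j}$ and $N_{2j}$ of $x_1$ and $x_2$ in the $j$-th set are independent Poisson variables.
Their means are $s\lambda_j(1\pm\epsilon_j)$ and $s\lambda_j(1\mp\epsilon_j)$, where
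\[
\lambda_j=n_j\,\omega\, w_j(\eta_0),\qquad \epsilon_j=\frac{h\langle u_j,v\rangle}{\omega\, w_j(\eta_0)\sqrt s}.
\]
The log-likelihood ratio of these counts is $\sum_j(N_{1j}-N_{2j})\ln\frac{1+\epsilon_j}{1-\epsilon_j}$.
As $s\to\infty$, it converges in law to a normal variable with mean $\pm K$ and variance $2K$, where $K=4h^2v^\top J_\nu(\eta_0)v/\omega$.
With $\Phi$ the standard normal distribution function,
\[
\mathrm{err}(s\nu)\to2\,\Phi\Big(-h\sqrt{2v^\top J_\nu(\eta_0)v/\omega}\Big).
\]
This also holds if $K=0$, since the counts then have the same law under both problems.
The same formula holds for $\nu'$, with a strictly larger quadratic form.
The ratio of the two limits tends to infinity with $h$.
Choose $h$ so that it exceeds $8C$, and then take $s$ large. \qed

\subsection{Proof of Theorem~\ref{thm:one}}
We first compare Bayes risks, and then pass to individual problems.

\paragraph{Monotone quantities}
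Fix finitely many problems $\cD_l\in\cP_I$ and weights $\omega_l\ge0$.
For a design $\zeta$, the laws of the data have densities $Q_l$ with respect to a $\sigma$-finite measure that does not depend on the problem.
It is the sum over $N$ of the $N$-th powers of $\mu$ times counting measure.
Define two functions of $(S,x)$ by
\[
\psi_-=\sum_l\omega_lQ_l(S)\,(1-2\eta_l(x))_+\,p_l(x),\qquad
\psi_+=\sum_l\omega_lQ_l(S)\,(2\eta_l(x)-1)_+\,p_l(x).
\]
Then $\sum_l\omega_l\cE(B;\cD_l)=\int[B\psi_-+(1-B)\psi_+]$, and its minimum over learners is $\mathcal{B}(\zeta)=\int\min\{\psi_-,\psi_+\}$.
Since samples can be discarded, $\mathcal{B}(s\zeta)$ is nonincreasing in $s$.

For $\lambda\in[\frac12,2]$, let
\[
H_\lambda(\zeta)=\min_G\int\big[\lambda G^2\psi_-+(1-G)^2\psi_+\big]=\int\frac{\lambda\psi_-\psi_+}{\lambda\psi_-+\psi_+},
\]
where $G$ ranges over real functions and $0/0=0$.
The minimum is attained by a function with values in $[0,1]$, that is, by a learner.
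Rewriting this learner as in \eqref{eq:rewrite} increases neither $\E G^2$ nor $\E(1-G)^2$. Hence
\begin{equation}
\zeta\succeq_I\zeta'\quad\Longrightarrow\quad H_\lambda(\zeta)\le H_\lambda(\zeta').
\label{eq:mono}
\end{equation}

\paragraph{Approximating the Bayes risk}
Put $z=\psi_-/(\psi_-+\psi_+)$ and $\psi=\psi_-\psi_+/(\psi_-+\psi_+)$. Then
\[
\mathcal{B}=\int\frac{\psi}{\max\{z,1-z\}},\qquad
H_\lambda=\int\psi\,\varphi_\lambda(z),\qquad
\varphi_\lambda(z)=\frac{\lambda}{1+(\lambda-1)z}\le2 .
\]
In particular, $H_1\le\mathcal{B}$ and $H_\lambda\le2\mathcal{B}$.
The closed linear span of the $\varphi_\lambda$ in $C[0,1]$ contains all derivatives of $\varphi_\lambda/\lambda$ in $\lambda$ at $\lambda=1$.
It thus contains all monomials, and equals $C[0,1]$.
So there are $\lambda_1,\ldots,\lambda_q$ and $c_1,\ldots,c_q$, depending only on $\gamma$, such that $\sum_ic_i\varphi_{\lambda_i}(z)$ is uniformly within $\gamma/4$ of $1/\max\{z,1-z\}$.
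For every design,
\begin{equation}
\Big|\mathcal{B}(\zeta)-\sum_ic_iH_{\lambda_i}(\zeta)\Big|\le\frac\gamma4H_1(\zeta).
\label{eq:approx}
\end{equation}

\paragraph{Finding a good sample size}
The $c_i$ may have both signs, so we look for a sample size at which all the $H_{\lambda_i}$ are nearly equal for the two designs.
Let $c=\max_i|c_i|$ and $t=\lceil4cq/\gamma\rceil$, and define $\kappa$ by $(1+\kappa)^{2t}=1+\gamma$.
Put $\zeta_j'=(1+\kappa)^{2j}\nu'$ and $\zeta_j=(1+\kappa)^{2j+1}\nu$.
By hypothesis,
\[
\nu'=\zeta_0'\preceq_I\zeta_0\preceq_I\zeta_1'\preceq_I\zeta_1\preceq_I\cdots\preceq_I\zeta_{t-1}.
\]
By \eqref{eq:mono}, each $H_\lambda$ is nonincreasing along this chain.
The nonnegative sum $\sum_iH_{\lambda_i}$ starts from at most $2q\mathcal{B}(\nu')$.
So there is $j<t$ with
\[
\sum_i\big|H_{\lambda_i}(\zeta_j')-H_{\lambda_i}(\zeta_j)\big|\le\frac{2q}{t}\,\mathcal{B}(\nu').
\]
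Apply \eqref{eq:approx} to $\zeta_j$ and $\zeta_j'$, and use $H_1\le H_1(\nu')\le\mathcal{B}(\nu')$ along the chain.
This gives
\begin{equation}
\mathcal{B}((1+\gamma)\nu)\le\mathcal{B}(\zeta_j)\le\mathcal{B}(\zeta_j')+\Big(\frac{2cq}{t}+\frac\gamma2\Big)\mathcal{B}(\nu')\le(1+\gamma)\,\mathcal{B}(\nu').
\label{eq:bayes}
\end{equation}

\paragraph{From Bayes risks to all problems}
The learners for $(1+\gamma)\nu$ form a convex and weak$^*$ compact subset of $L^\infty$.
On this set, each function $B\mapsto\cE(B;\cD)-(1+\gamma)\cE(A;\cD)$ is affine and weak$^*$ continuous.
By \eqref{eq:bayes}, every finite convex combination of these functions has a nonpositive minimum.
By the minimax theorem, any finitely many of them are nonpositive at a common $B$.
By compactness, all of them are nonpositive at a common $B$.

\paragraph{Nearly equal priors}
With $\tau$ as in \eqref{eq:r}, a direct calculation gives
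\begin{equation}
\frac{T_j}{\rho_j}=\frac{\pi_j\tau}{\pib}+\frac{(1-\pi_j)(1-\tau)}{1-\pib}=1+\frac{(\pi_j-\pib)(\tau-\pib)}{\pib(1-\pib)},
\qquad
F_\nu=\frac{\dot\tau^2}{\pib^2(1-\pib)^2}\sum_j\frac{\rho_j(\pi_j-\pib)^2}{T_j/\rho_j}.
\label{eq:T}
\end{equation}
Let $\sigma=\kappa/(2+\kappa)$.
Under the assumption on the priors, $T_j/\rho_j\in[1-\sigma,1+\sigma]$ in both designs.
As $\pib$ and $V$ agree, $F_\nu$ and $F_{\nu'}$ are within a factor $(1+\sigma)/(1-\sigma)=1+\kappa$ of each other.
Lemma~\ref{lem:ssc} now gives the hypothesis. \qed

\subsection{Proof of Corollary~\ref{cor:labels}}
By \eqref{eq:T},
\begin{equation}
nF_\nu=n\,r(\eta)\,\frac{\dot\tau^2}{\tau(1-\tau)},\qquad
nF_{\Semi(k,n)}=k\,\frac{\dot\tau^2}{\tau(1-\tau)} .
\label{eq:Fr}
\end{equation}
By Lemma~\ref{lem:ssc}, $\nu\succeq_I\Semi(k,n)$ if and only if $k\le nr_-$, and $\Semi(k,n)\succeq_I\nu$ if and only if $k\ge nr_+$.
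Theorem~\ref{thm:rewrite} gives the inequalities, and Theorem~\ref{thm:converse} gives their optimality.

To see that $r\le1$, write $T_j=\tau a_j+(1-\tau)b_j$ with the probability vectors $a_j=\rho_j\pi_j/\pib$ and $b_j=\rho_j(1-\pi_j)/(1-\pib)$.
Since $\tau(1-\tau)(a_j-b_j)^2\le T_j\cdot\big((1-\tau)a_j+\tau b_j\big)$, we have
\[
r=\sum_j\frac{\tau(1-\tau)(a_j-b_j)^2}{T_j}\le1 .
\]
The last claim holds because each denominator in the sum in \eqref{eq:r} lies between $\tau(1-\pib)$ and $(1-\tau)\pib$. \qed

\subsection{Proof of Corollary~\ref{cor:flat}}
Take $I=[0,1]$. Here $\tau=\eta$, and $r(\eta)$ lies between $8V\eta$ and $8V(1-\eta)$.
Thus $r_+\le\min\{8V,1\}$, so $\Semi(\min\{8nV,n\},n)\succeq_I\nu$, and Theorem~\ref{thm:rewrite} gives the lower bound.

For the upper bound, let $k=4nV\le n$, and let $\cD^\flat$ be $\cD$ with flipped labels.
Data from $\Lab(k)$ under $\cD^\flat$ have the same law as data from $\nu'=\{(\frac k2,\frac34),(\frac k2,\frac14)\}$ under $\cD$.
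The excess risk of any classifier under $\cD$ is twice its excess risk under $\cD^\flat$.
Hence $\cE^\star(\nu';\cP)=2\,\cE^\star(\Lab(k);\cP^\flat)$.
Moreover, by \eqref{eq:Fr},
\[
F_\nu(\eta)=\frac{r(\eta)}{\eta(1-\eta)}\ge8V,\qquad\text{while}\qquad
F_{\nu'}(\eta)=\frac{1/4}{(\frac14+\frac\eta2)(\frac34-\frac\eta2)}\le\frac43 .
\]
So $nF_\nu\ge kF_{\nu'}$. Lemma~\ref{lem:ssc} and Theorem~\ref{thm:rewrite} give $\cE^\star(\nu;\cP)\le2\,\cE^\star(\nu';\cP)$. \qed

\subsection{Proof of Theorem~\ref{thm:det}}
Let $f^\star=2\eta-1$ be the labeling function.
For a classifier $h$, let $R_{\mathrm p}(h)$ and $R_{\mathrm n}(h)$ be its error probabilities on the two classes, and let $R(h)=\piD R_{\mathrm p}(h)+(1-\piD)R_{\mathrm n}(h)$.
Note that $R_{\mathrm p}+R_{\mathrm n}\le R/\pi_0$.
Put $\lambda=\gamma/4$ and $N=nV/2$.
Then $\theta=\lambda\pi_0\le1/8$ and $\beta=\lambda\pi_0\theta N/(2k)\ge1$.

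\paragraph{The score}
From \eqref{eq:xi} and $V\le1/4$,
\[
\sum_j\rho_j\pi_j\xi_j=V\piD,\qquad \sum_j\rho_j(1-\pi_j)\xi_j=-V(1-\piD),\qquad
\sum_j\rho_j\xi_j^2\le\frac54V,\qquad|\xi_j|\le\frac54 .
\]
Let
\[
\Delta(h)=Z(h)-Z(f^\star)=\sum_{(x,j)\in S_0}\xi_jf^\star(x)\one\{h(x)\ne f^\star(x)\}.
\]
For fixed $h$, the first two identities give $\E\Delta(h)=NR(h)$.
Next use the formula for the Laplace transform of a Poisson sum, together with $e^{-u}\le1-u+\frac45u^2$ for $|u|\le1$:
\begin{equation}
\ln\E e^{-\theta\Delta(h)}\le-\theta NR(h)+\theta^2N\big(R_{\mathrm p}(h)+R_{\mathrm n}(h)\big)\le-(1-\lambda)\theta NR(h).
\label{eq:mgf}
\end{equation}

\paragraph{One round}
Consider round $i$. Let $y^\star$ be the true labeling of $S_i$, and let $D_i=d_{\mathrm H}(y^\star,h_{i-1}(S_i))$.
The choice of $y_i$ and the triangle inequality give
\[
\theta\Delta(h_i)+\beta\, d_{\mathrm H}(y_i,y^\star)\le\theta\Delta(h^{y^\star})+2\beta D_i .
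\]
Therefore
\begin{equation}
(1-\lambda)\theta NR(h_i)\le X_i+\theta\Delta(h^{y^\star})+2\beta D_i,
\label{eq:round}
\end{equation}
where
\[
X_i=\max_y\big[(1-\lambda)\theta NR(h^y)-\theta\Delta(h^y)-\beta\, d_{\mathrm H}(y,y^\star)\big].
\]
The variable $X_i$ does not involve $h_{i-1}$, which is why $S_0$ may be reused.

We bound the expectations of the three terms in \eqref{eq:round}.
Given $(S_i,U_i)$, the classifiers $h^y$ are fixed and $S_0$ keeps its law.
By Jensen's inequality and \eqref{eq:mgf}, in the manner of \citet{barron91},
\[
\E[X_i\mid S_i,U_i]\le\ln\sum_ye^{-\beta d_{\mathrm H}(y,y^\star)}=|S_i|\ln(1+e^{-\beta}).
\]
So $\E X_i\le ke^{-\beta}$.
The labeled sample $(S_i,y^\star)$ has the law of data from $\Lab(k)$ and is independent of $S_0$, so $\E\Delta(h^{y^\star})=N\cE(A;\cD)$.
Finally, write $e_i=\E R(h_i)$.
Since $h_{i-1}$ is independent of $S_i$, we have $\E D_i\le k\,e_{i-1}/\pi_0$.

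Take expectations in \eqref{eq:round} and divide by $\theta N$.
As $2\beta k/(\pi_0\theta N)=\lambda$ and $k/(\theta N)=\lambda\pi_0/(2\beta)\le1/16$, we obtain
\[
(1-\lambda)\,e_i\le\cE(A;\cD)+\frac{e^{-\beta}}{16}+\lambda\, e_{i-1}.
\]

\paragraph{All rounds}
We have $\lambda/(1-\lambda)\le1/3$, $1/(1-2\lambda)\le1+\gamma\le2$ and $e_0\le1$. Iterating gives
\[
e_t\le(1+\gamma)\,\cE(A;\cD)+\frac{e^{-\beta}}8+3^{-t}.
\]
Since $t=\lfloor32\beta/(\gamma^2\pi_0^2V)\rfloor\ge2\beta$ and $\beta\ge1$, the last term is at most $e^{-\beta}/2$. \qed

\subsection{Proof of Theorem~\ref{thm:log}}
Let $\cX=\{1,\ldots,M\}\times\{+1,-1\}$ with the uniform test distribution.
In the problem $\cD_0$, the point $(l,z)$ has label $z$.
For $i=1,\ldots,M$, the problem $\cD_i$ is obtained by exchanging the labels of $(i,+1)$ and $(i,-1)$.
All these problems have class prior $1/2$. Let $\cP=\{\cD_1,\ldots,\cD_M\}$.

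A labeled sample reveals $i$ unless it misses both exchanged points, which happens with probability $e^{-k/M}=1/(4C)$.
In that event, predicting as in $\cD_0$ has error $1/M$.
Hence $\cE^\star(\Lab(k);\cP)\le\delta$.

Under $\nu$, the count of a point in the $j$-th set is Poisson, with mean $n_j\pi_j/M$ if the point is positive and $n_j(1-\pi_j)/M$ if it is negative.
The Kullback--Leibler divergence of the data under $\cD_i$ from the data under $\cD_0$ is therefore
\[
\sum_j\frac{n_j}{M}(2\pi_j-1)\ln\frac{\pi_j}{1-\pi_j}\le\sum_j\frac{4n_j}{M}(2\pi_j-1)^2=\frac{16nV}{M}\le\frac{\ln M}{4}.
\]
Let $i$ be uniform on $\{1,\ldots,M\}$.
By Fano's inequality, every estimator of $i$ errs with probability at least $1-\frac14-\frac{\ln2}{\ln M}\ge\frac12$.

Given a learner $A$, threshold $A(S,\cdot)$ at an independent uniform variable.
This gives a classifier with the same expected error.
Estimate $i$ by the labeling nearest to this classifier.
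Any two of the $M$ labelings differ on a set of probability $2/M$, so the classifier has error at least $1/M$ whenever the estimate is wrong.
Thus $\cE^\star(\nu;\cP)\ge1/(2M)=2C\delta$. \qed

\end{document}
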